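# Complexity of parametric valued constraint problems

Claude

*Autonomous unpublished manuscript*

We count the breakpoints of the optimal cost curve when the objective is a sum of $m$ terms, taken from a fixed finite list of functions on a finite domain, with non-negative weights that are affine in a parameter. For every list on the polynomial-time side of the valued constraint dichotomy, hard constraints included, there are $2^{O(\sqrt m)}$ breakpoints. The same bound holds for the linear pieces with any fixed number of parameters. If the functions are finite-valued, or if all unary costs are allowed, there are just three cases: the worst-case number of breakpoints is $O(m)$, or $2^{\Theta(\sqrt m)}$, or $2^{\Omega(m/\log m)}$. The last case is exactly the NP-hard side of the dichotomy.

*Key words:* Parametric Programming, 0–1 Programming, Valued Constraint Satisfaction, Complexity.

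## 1. Introduction

Let $D$ be a finite set of labels. A *language* $\Gamma$ is a finite set of functions from powers of $D$ to $\mathbb Q\cup\{\infty\}$. An *instance* has variables with values in $D$ and $m$ *terms*. Term $e$ applies a function $\phi_e\in\Gamma$ to a tuple $z_e$ of variables and has a real weight $w_e\ge0$. We put $0\cdot\infty=\infty$, so infinite values are hard constraints, and we consider only feasible instances. When the weights are affine functions of $\lambda$, the optimal cost curve is

$$f(\lambda)=\min_z F_\lambda(z),\qquad F_\lambda(z)=\sum_e w_e(\lambda)\phi_e(z_e).$$

It is defined on the set $\Lambda$ where all weights are non-negative, which we assume has non-empty interior. Let $b_\Gamma(m)$ be the largest number of breakpoints possible with at most $m$ terms. This setting includes cut set problems, and 0–1 programs with linear costs whose constraints come from a fixed list.

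Carstensen [4] gave a network flow problem and an NP-hard cut set problem, each with a number of breakpoints exponential in the square root of its size. She asked whether the square root can be removed for 0–1 problems, and which conditions force a polynomial bound. For arbitrary sets of 0–1 vectors it can be removed [13]. For minimum cuts with non-negative costs, examples with $2^{\Omega(\sqrt m)}$ breakpoints are known [5, 16]. Known upper bounds use special structure, such as small coefficients, few edge directions or restricted graphs [4, 6, 10, 15]; see the survey [17]. We know of no published bound $2^{o(m)}$ even for minimum $s$–$t$ cuts. We will show that, for large classes of languages, the square root marks the boundary of NP-hardness.

Call an operation $g:D^p\to D$ *admissible* if, in every instance, applying it coordinatewise to $p$ optimal solutions gives an optimal solution. Call it *cyclic* if $p\ge2$ and $g(a_1,\dots,a_p)=g(a_2,\dots,a_p,a_1)$ identically. We say that $\Gamma$ is cyclic if it has an admissible cyclic operation. By the dichotomy theorem for valued constraints, the unparametrized problem is solvable in polynomial time when $\Gamma$ is cyclic [2, 12, 24] and is NP-hard otherwise [14]. Cyclic languages include those that are submodular on any finite lattice, the bisubmodular ones, and all other polynomial-time cases unless $\mathrm P=\mathrm{NP}$.

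Our first result is that $b_\Gamma(m)\le 2^{O(\sqrt m)}$ for every cyclic language. The main step turns the cyclic operation into a linear operator. Its spectral projections break the difference of two optimal solutions into parts, and the terms involved in any one part all distinguish the same two groups of solutions. If every part involves few terms, a direct count applies. If some part involves many terms, passing to either group removes a possible value from each of them. Balancing these alternatives gives the square root. The proof is in Section 2.

Our second result concerns languages that are *finite-valued* (never take the value $\infty$) or *conservative* (contain the 0–1 valued function $[z\ne a]$ for each $a\in D$, and so allow all unary costs). For these we answer the second question completely and the first up to a logarithm. A polynomial bound holds exactly when no gadget makes two variables interact. Otherwise $b_\Gamma(m)=2^{\Theta(\sqrt m)}$ if $\Gamma$ is cyclic, and $b_\Gamma(m)\ge2^{\Omega(m/\log m)}$ if it is not. None of these bounds needs a complexity assumption. They are proved in Section 3.

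## 2. Cyclic languages

A *fractional polymorphism* is a probability distribution $\omega$ on operations $D^p\to D$ such that

$$\sum_{g:\,\omega(g)>0}\omega(g)\,\phi(g(t^1,\dots,t^p))\le\frac1p\sum_{i=1}^p\phi(t^i) \tag{1}$$

for all $\phi\in\Gamma$ and all tuples $t^i$ of finite cost. An operation is admissible if and only if it has positive probability in some fractional polymorphism [22, Lemma 2.9].

Let $\rho$ be an admissible unary operation with smallest image. Restricting $D$ to that image changes no optimal value, and composition with $\rho$ shows that it does not affect whether $\Gamma$ is cyclic. The restricted language is a *core*: all its admissible unary operations are bijections. **From now on $\Gamma$ is a core.** The inverse of an admissible bijection is one of its powers, so it is admissible too.

In this section $\Gamma$ is cyclic and $\lambda\in\mathbb R^k$, with $k$ fixed. A *piece* is a maximal full-dimensional region of $\Lambda$ on which $f$ is affine. All constants, including those written $C$, depend only on $\Gamma$ and $k$.

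Fix an admissible cyclic operation $g$ of arity $p$. After composing it with the inverse of $a\mapsto g(a,\dots,a)$, we may assume that $g$ is *idempotent*, that is, $g(a,\dots,a)=a$. Fix $\omega$ with $\omega(g)>0$.

Adding the hard equality constraint to $\Gamma$ preserves (1). We may therefore give each occurrence of a variable its own copy, and join the copies by a path of equalities. Let $r\ge2$ be the largest arity and put $q=|D|^r$. The number of terms has grown by a factor of at most $r+1$, and each term now shares variables with at most $2r$ others. We also scale $\Gamma$ so that its finite values are integers.

Let $D_v$ be the set of labels that variable $v$ takes in feasible solutions. Let $T_e$ be the set of tuples of finite cost for $e$ that use only such labels. We consider vectors $u=(u_e(t))_{e,\,t\in T_e}$, with the $\ell_1$ norm $\|u\|$. Call $u$ *consistent* if

- the sum $\sum_tu_e(t)$, called the *mass*, is the same for all $e$, and
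- for each $v$ and $a$, the marginal $\sum_{t:\,t_v=a}u_e(t)$ is the same for all terms $e$ containing $v$.

A *move* is a consistent vector of mass zero. It *uses* $e$ if $u_e\ne0$. A feasible solution $z$ has a consistent indicator vector $[z]$ of mass one. With $c_e(\lambda)(t)=w_e(\lambda)\phi_e(t)$ we have $F_\lambda(z)=\langle c(\lambda),[z]\rangle$.

We use the following theorem of Kolmogorov, Krokhin and Rolínek [12]. If $\Gamma$ has a fractional polymorphism consisting of cyclic operations, then the basic linear relaxation is exact once each variable is restricted to $D_v$:

$$f(\lambda)=\min\{\langle c(\lambda),u\rangle:\ u\ge0,\ u\text{ consistent of mass }1\}. \tag{2}$$

The statement for real weights follows from that for rational weights by continuity.

The hypothesis holds here by a standard symmetrization. Replace a list of $p$ arguments by the values of a random operation from $\omega$ on its $p$ cyclic shifts, and repeat independently. At every stage a uniformly chosen entry of the list defines a fractional polymorphism. Once $g$ has been drawn, all entries are equal and are cyclic functions of the original arguments. A limit point of these distributions is as required.

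For a set $Y$ of feasible solutions, put $Y_e=\{z_e:z\in Y\}$, and let $R_e\subseteq T_e$ be the closure of $Y_e$ under $g$. A move is *over $Y$* if each $u_e$ is supported on $R_e$.

**Lemma 1.** *There is a constant $C_1\ge1$ with the following property. If $\lambda\in\Lambda$ and $F_\lambda(z)\le f(\lambda)+\tau$ for all $z\in Y$, then $|\langle c(\lambda),u\rangle|\le C_1\tau\|u\|$ for every move $u$ over $Y$.*

**Proof.** By (2) and duality, there is a vector $h\ge0$ such that

$$\langle c(\lambda),u\rangle=f(\lambda)\,\mathrm{mass}(u)+\langle h,u\rangle$$

for all consistent $u$. The excess $F_\lambda-f(\lambda)$ is non-negative, so by (1) one application of $g$ multiplies the largest excess by at most $1/\omega(g)$. Every $t\in R_e$ equals $z_e$ for some $z$ obtained from $Y$ in at most $q$ rounds of applications. Hence

$$0\le h_e(t)\le\langle h,[z]\rangle\le\omega(g)^{-q}\tau .$$

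For a move, $\langle c(\lambda),u\rangle=\langle h,u\rangle$, and the lemma follows. ∎

A *split* of $Y$ is a partition into two non-empty sets. A term $e$ *separates* the split if $z_e\ne z'_e$ whenever $z$ and $z'$ lie on opposite sides. The next lemma is the main step.

**Lemma 2.** *There is a constant $C_2$ with the following property. For distinct $x,y\in Y$ and $0<\epsilon\le\frac12$, there are moves $u^0,\dots,u^l$ over $Y$ such that*

$$[y]-[x]=u^0+u^1+\dots+u^l,\qquad \|u^0\|\le\epsilon,\qquad \sum_{i\ge1}\|u^i\|\le(m/\epsilon)^{C_2},$$

*and, for each $i\ge1$, some split of $Y$ is separated by every term that $u^i$ uses.*

**Proof.** Extend $g$ multilinearly to $\mathbb R^{R_e}$, writing $[t]$ for the basis vector of $t$. For $\xi\in\mathbb R^{Y\setminus\{x\}}$ put

$$\pi_e(\xi)=[x_e]+\sum_{z\ne x}\xi_z([z_e]-[x_e]).$$

Define linear operators on $\mathbb R^{R_e}$ by

$$H_eu=g(u,[x_e],\dots,[x_e]),$$

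$$A_e(\xi)u=\sum_{j=0}^{p-1}g(\underbrace{\pi_e(\xi),\dots,\pi_e(\xi)}_{j},u,[x_e],\dots,[x_e]),$$

$$E_e(\xi)=(I-pH_e)^{-1}(A_e(\xi)-pH_e).$$

The inverse exists because $H_e$ comes from a self-map of a finite set, so its eigenvalues are zero or roots of unity. Let $E(\xi)$ be the block-diagonal operator with blocks $E_e(\xi)$. Put $d=[y]-[x]$, and let $\xi^0$ be the unit vector at $y$. Then:

(a) $E(0)=0$. Indeed $A_e(0)=pH_e$, since $g$ is cyclic.

(b) $E(\xi^0)d=d$. The sum defining $A_e(\xi^0)d_e$ telescopes to $g([y_e],\dots,[y_e])-g([x_e],\dots,[x_e])=d_e$.

(c) $E(\xi)$ takes moves over $Y$ to moves over $Y$. The same formulas define an operator $E_v(\xi)$ on $\mathbb R^D$ for each variable $v$. Taking marginals commutes with the multilinear $g$. So the marginal of $E_e(\xi)u_e$ at $v$ is $E_v(\xi)$ applied to the marginal of $u_e$, which does not depend on $e$. Also $H_e$ preserves mass and $A_e(\xi)$ multiplies it by $p$, so $E_e(\xi)u_e$ has mass zero.

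The block $E_e(\xi)$ depends on $\xi$ only through the vector $s_e$ of linear forms

$$s_{e,t}=\sum_{z:\,z_e=t}\xi_z,\qquad t\in Y_e\setminus\{x_e\}.$$

It is a polynomial matrix in $s_e$ with rational coefficients. This matrix and the point $s_e(\xi^0)$ are determined by $(Y_e,x_e,y_e)$, so they come from a finite list depending only on $\Gamma$.

Choose a circle about $1$, of radius less than $1$, that avoids the eigenvalues of every possible $E_e(\xi^0)$. Let $P(\xi)$ be the spectral projection of $E(\xi)$ for the eigenvalues inside it. Each block of $P$ is a contour integral of the resolvent, and so is smooth in $s_e$ near $s_e(\xi^0)$. By (b), $P(\xi^0)d=d$. Hence, for $\delta=\epsilon/(Cm)$ with $C$ large enough,

$$\|\xi-\xi^0\|<\delta\quad\text{implies}\quad\|d-P(\xi)d\|\le\epsilon. \tag{3}$$

**Claim.** There is a $\xi$ with $\|\xi-\xi^0\|<\delta$ whose coordinates are algebraically independent over $\mathbb Q$, such that distinct eigenvalues of any one block are at least $\sigma=(\epsilon/m)^C$ apart.

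To prove the claim, take the product of the distinct monic irreducible factors of the characteristic polynomial of $E_e$ in $\mathbb Q[s_e][\theta]$. Its discriminant $\Delta_e(s_e)$ is a non-zero polynomial from a finite list.

Choose $Y'\subseteq Y\setminus\{x\}$, with $|Y'|\le qm$, in which every $t\in Y_e\setminus\{x_e\}$ occurs, for every $e$. Varying the coordinates of $\xi$ in $Y'$ gives each $s_e$ all possible values. So $\prod_e\Delta_e$ is a non-zero polynomial in those coordinates, of degree at most an integer $N=O(m)$.

Let $K$ be the least integer above $qmN/\delta$. The product is non-zero at some point $\xi^0+\nu/K$ with $\nu\in\{0,\dots,N\}^{Y'}$, and this point is within $\delta$ of $\xi^0$. There every $s_{e,t}$ is a multiple of $1/K$, so $|\Delta_e|\ge K^{-C}/C$. A sufficiently small perturbation makes all coordinates algebraically independent and loses at most a factor of two. The eigenvalues are bounded by a constant, and $\Delta_e$ is the product of their squared differences. The claim follows.

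Fix such a $\xi$. For each eigenvalue $\theta$ of $E(\xi)$ inside the circle, let $P_\theta$ be the projection onto its generalized eigenspace. This is a polynomial in $E(\xi)$, so by (c) the vector $\operatorname{Re}P_\theta d$ is a move over $Y$. Take these vectors as $u^1,\dots,u^l$. Then $l\le qm$, and (3) bounds the remainder $u^0=d-P(\xi)d$.

The block of $P_\theta$ at $e$ is zero unless $\theta$ is an eigenvalue of $E_e(\xi)$. In that case, integrate the resolvent over a circle of radius $\sigma/2$ about $\theta$. Cramer's rule bounds the norm of the block by $C\sigma^{-q}$. This gives the bound on $\sum\|u^i\|$.

It remains to find the splits. Fix $\theta$, and let $U$ be the set of terms whose blocks have $\theta$ as an eigenvalue. Join $z,z'\in Y$ if $z_e=z'_e$ for some $e\in U$. If this graph is disconnected, one component and its complement form a split separated by all of $U$.

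Suppose that the graph is connected. The derivations $\partial_z=\partial/\partial\xi_z$ of the field $\mathbb Q(\xi)$ extend uniquely to $\mathbb Q(\xi,\theta)$. Put $\partial_x=0$. If $z_e=z'_e$ with $e\in U$, then $\partial_z-\partial_{z'}$ kills every $s_{e,t}$. It therefore kills $\theta$, which is algebraic over $\mathbb Q(s_e)$. By connectedness, $\partial_z\theta=\partial_x\theta=0$ for all $z$.

Differentiating the monic minimal polynomial of $\theta$ over $\mathbb Q(\xi)$ now shows that its coefficients are rational. So $\theta$ is an algebraic number. For $e\in U$, the polynomial $\det(\theta I-E_e(\cdot))$ has algebraic coefficients and vanishes at the algebraically independent point $\xi$. Hence it vanishes identically. Evaluating it at $0$ and using (a) gives $\theta=0$, which is not inside the circle. ∎

A *circuit* is a non-zero move of minimal support. It is determined by its support up to a scalar. Every move $u$ is a sum of circuits whose non-zero entries have the same signs as the corresponding entries of $u$ [19]. Their supports lie in that of $u$, and their norms add up to $\|u\|$.

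Put $L=\lceil\sqrt m\,\rceil$, and call a circuit *short* if it uses at most $L$ terms. The terms used by a circuit are connected through shared variables, since otherwise its restriction to one component would be a move. There are at most $mC^L$ connected sets of at most $L$ terms, and each carries at most $2^{qL}$ supports. So there are at most $mC^L$ short circuits, up to scalars.

In each piece we will choose an interior point $\lambda_z$ and a solution $z$ optimal there, called its *representative*. Then $F_\lambda(z)=f(\lambda)$ throughout the piece, and $F_{\lambda_z}(y)>f(\lambda_z)$ for the representative $y$ of any other piece.

**Lemma 3.** *Let $0<\eta<1$. The representatives can be chosen, and divided into at most $(2^Lm/\eta)^C$ classes, so that*

$$|\langle c(\lambda_x)-c(\lambda_y),u\rangle|\le\eta\,|\langle c(\lambda_x),u\rangle| \tag{4}$$

*whenever $x,y$ are in the same class and $u$ is a short circuit.*

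Treating all short circuits at once is reminiscent of the isolation argument in [7]. The first step of the proof is a weak form of a lemma of Goemans used in [18].

**Proof.** Let $\alpha\in\mathbb R^M$ and $W\ge2$. Consider the non-zero numbers $|\langle n,\alpha\rangle|$, where $n$ is an integer vector with entries at most $W$ in absolute value. Any $M+1$ such vectors satisfy a non-trivial integer relation with coefficients at most $M!\,W^M$. So there cannot be $M+1$ of these numbers each exceeding the next by a factor greater than $M\cdot M!\,W^M$, because the largest term in the relation could not cancel. The numbers therefore meet only $O(M^2\log(MW))$ dyadic intervals $[2^j,2^{j+1})$.

Choose $B$ so that every piece has an interior point in $(-B,B)^k$. Let the *data* be $B$, $1$ and the coefficients of the weights. The intersection of a piece with $[-B,B]^k$ is a polytope. The coefficients of its defining inequalities are linear forms in the data with bounded integer coefficients. Let $\lambda_z$ be the average of $k+1$ affinely independent vertices.

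By Cramer's rule, a short circuit $u$ can be scaled to have integer entries of size at most $(qL)!$. Again by Cramer's rule, $\langle c(\lambda_z),u\rangle$ is then a quotient of two polynomials in the data. These have bounded degree, and integer coefficients of size $2^{m^{O(1)}}$. Apply the first paragraph to the vector of the $m^{O(1)}$ monomials. As $z$ and $u$ vary, the non-zero numerators and denominators meet $m^{O(1)}$ dyadic intervals in absolute value, and hence so do the quotients.

Thus the non-zero numbers $|\langle c(\lambda_z),u\rangle|$ meet $m^{O(1)}/\eta$ intervals $[(1+\eta)^j,(1+\eta)^{j+1})$. For each short circuit, compare $\langle c(\lambda),u\rangle$ with zero, with the endpoints of these intervals, and with their negatives. These comparisons are the signs of $J\le C^Lm^{O(1)}/\eta$ affine functions on $\mathbb R^k$, which have $O(J^k)$ sign vectors. Classify the representatives by the sign vector at $\lambda_z$. ∎

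**Lemma 4.** *We can choose $\eta$ with $1/\eta=m^{O(1)}$ so that every subset $Y$ of a class, with $|Y|\ge2$, has a split separated by more than $L$ terms.*

**Proof.** Put $\epsilon=1/(4C_1)$ and $\eta=\epsilon\,(m/\epsilon)^{-C_2}$. Choose $x,y\in Y$ to maximize $\tau=F_{\lambda_x}(y)-f(\lambda_x)$. Then $\tau>0$, and Lemma 1 applies with this $\tau$ at both $\lambda_x$ and $\lambda_y$. With $\gamma=c(\lambda_x)-c(\lambda_y)$,

$$\langle\gamma,[y]-[x]\rangle=\tau+\big(F_{\lambda_y}(x)-f(\lambda_y)\big)\ge\tau. \tag{5}$$

Decompose $[y]-[x]$ by Lemma 2. Lemma 1 gives $|\langle\gamma,u^0\rangle|\le2C_1\tau\epsilon=\tau/2$.

Suppose no split is separated by more than $L$ terms. Then each $u^i$ with $i\ge1$ uses at most $L$ terms. So it is a sum of short circuits over $Y$ whose norms add up to $\|u^i\|$. Applying (4) and Lemma 1 to these circuits gives

$$\sum_{i\ge1}|\langle\gamma,u^i\rangle|\le\eta C_1\tau\,(m/\epsilon)^{C_2}=\tau/4.$$

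The two bounds together contradict (5). ∎

**Theorem 1.** *Let $\Gamma$ be a fixed cyclic language and let $k$ be fixed. For every instance with $m$ terms whose weights are affine in $k$ parameters, $f$ has $2^{O(\sqrt m)}$ pieces on the set where the weights are non-negative. In particular, $b_\Gamma(m)\le2^{O(\sqrt m)}$.*

**Proof.** For a non-empty subset $Y$ of a class, put $\Phi(Y)=\sum_e(|Y_e|-1)$. We show by induction that $|Y|\le2^{\Phi(Y)/L}$. This is clear when $|Y|=1$. Otherwise take the split of Lemma 4. Each side omits a member of $Y_e$ for every separating term $e$, so its value of $\Phi$ is at most $\Phi(Y)-L$. Hence $|Y|\le2\cdot2^{(\Phi(Y)-L)/L}$, as required.

Since $\Phi\le qm$, Lemma 3 bounds the number of pieces by

$$(2^Lm/\eta)^C\,2^{qm/L}=2^{O(\sqrt m)}.\qquad∎$$

## 3. Finite-valued and conservative languages

In this section $\Gamma$ is a core that is finite-valued or conservative, and there is one parameter. (A conservative language is already a core.)

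A *gadget* is an instance with constant weights, in which some variables may be replaced by labels and some others are distinguished. Its *value* is the function of the distinguished variables obtained by minimizing over the rest. We may use this function as a term, with a non-negative affine weight, by inserting a fresh copy of the gadget. The constructions in the next lemma are standard [11, 21, 22].

**Lemma 5.** *(a) For each $p$ there is an instance $K_p$ with variable set $D^p$ whose optimal solutions are exactly the admissible operations of arity $p$.*

*(b) On a compact interval of $\lambda$, labels can be eliminated from an instance by adding $O(1)$ terms. This changes $f$ only by a constant.*

*(c) For each $a\in D$ there is a unary gadget $U_a$ whose value is finite and is minimized only at $a$.*

**Proof.** (a) If $g$ is not admissible, some instance has optimal solutions $z^1,\dots,z^p$ for which $g(z^1,\dots,z^p)$ is not optimal. Rename each variable $v$ as $(z^1_v,\dots,z^p_v)$. In the resulting instance every admissible operation is optimal and $g$ is not. Add these instances over all such $g$.

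(b) Replace each label $a$ by a variable $v_a$, and place $K_1$ on these variables with a large constant weight. In an optimal solution, $a\mapsto v_a$ is then an admissible bijection. Applying its inverse gives an optimal solution with $v_a=a$ for all $a$.

(c) In the conservative case use $[z\ne a]$. In the finite-valued case, replace each variable $b\ne a$ of $K_1$ by the label $b$. The only bijection extending this choice is the identity. ∎

Let $M(n)\ge n$ bound the number of NAND gates needed to square an $n$-bit integer. We can take $M(n)=O(n\log n)$ [9]. The next theorem uses Carstensen's parabola [4], with the square recorded in binary as in [13].

**Theorem 2.** *Let $\Gamma$ be finite-valued or conservative, and not cyclic. For every $n$ there is an instance with $O(M(n))$ terms and at least $2^n-1$ breakpoints. Hence $b_\Gamma(m)\ge2^{\Omega(m/\log m)}$.*

**Proof.** The idempotent admissible operations include the projections and are closed under composition. For any such family on a finite set that contains no cyclic operation, the following holds [1, 3]. There are disjoint non-empty sets $B_0,B_1\subseteq D$ such that each operation preserves $B_0\cup B_1$ and acts on the two classes as a projection. We read a label in $B_i$ as the bit $i$.

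Let $Q\subseteq(B_0\cup B_1)^3$ consist of the triples whose third bit is the NAND of the first two. Every idempotent admissible operation preserves $Q$. Write the $p=|Q|$ triples as the rows of a matrix. Its three columns are distinct, non-constant elements of $D^p$. Distinguish these variables of $K_p$, and replace each variable $(a,\dots,a)$ by the label $a$. The optimal solutions of this gadget are the idempotent admissible operations. These include the projections, so its value is minimized exactly on $Q$.

Take a circuit computing $X^2$ from the $n$ bits of $X$, and add a gate negating each input. Use a variable for each wire, and a copy of the gadget, with a large constant weight, for each gate.

Fix $a\in B_0$. After minimization within a class, $U_a$ equals a constant plus $\kappa$ times the bit, where $\kappa>0$. Put $U_a$ with weight $2^j/\kappa$ on output bit $j$, and with weight $2^{i+1}\lambda/\kappa$ on the negation of input bit $i$, numbering bits from zero. On $[0,2^n]$ the optimal cost is then an affine function plus

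$$\min\{X^2-2\lambda X:\ X=0,1,\dots,2^n-1\}.$$

This has a breakpoint at each of $\frac12,\frac32,\dots,2^n-\frac32$. Finally apply Lemma 5(b). ∎

**Definition.** A *link* is a binary gadget with value $\psi$, together with labels $a,a',b,b'$, such that the four values below are finite and

$$\psi(a,b)+\psi(a',b')\ne\psi(a,b')+\psi(a',b).$$

Any link supports an example of the size known for minimum cuts [5, 16]. We give a direct construction, using the doubling of variables familiar from roof duality [8].

**Lemma 6.** *If $\Gamma$ has a link, then $b_\Gamma(m)\ge2^{\Omega(\sqrt m)}$.*

**Proof.** Call a pair of labels *exposed* if it is the set of minimizers of a non-negative combination of the $U_a$. We may assume that $\{a,a'\}$ and $\{b,b'\}$ are exposed. In the conservative case every pair is. In the finite-valued case (compare [21]), the points $(U_a(z))_{a\in D}$, for $z\in D$, are distinct. They are the vertices of their convex hull plus the non-negative orthant. The bounded edges of this polyhedron connect its vertices and give exposed pairs. If the mixed difference of $\psi$ vanished for every two exposed pairs, it would vanish everywhere by telescoping.

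With large weights, restrict variables $s_1,\dots,s_n$ to $\{a,a'\}$ and $t_1,\dots,t_n$ to $\{b,b'\}$. Name the labels of each pair $\pm1$ so that $\psi(s,t)$ is $-\kappa st$ plus an affine function, with $\kappa>0$. The gadgets $U_a$ supply linear costs of either sign. So on $[-1,1]$, with $O(n^2)$ terms and up to an affine function of $\lambda$, we can realize the objective

$$-\sum_{j=1}^n\epsilon^j\Big[s_j\Big(\lambda+\sum_{i<j}2^{-i}t_i\Big)+t_j\Big(-\lambda+\sum_{i<j}2^{-i}s_i\Big)\Big],\qquad\epsilon=2^{-n-3}.$$

Let $\sigma\in\{\pm1\}^n$ and $\lambda=\sum_i2^{-i}\sigma_i$. We show that $(\sigma,-\sigma)$ is the unique minimizer.

Suppose $(s,t)$ first differs from it at index $j$. The $j$th bracket is $(s_j-t_j)\sum_{i\ge j}2^{-i}\sigma_i$. The sum has sign $\sigma_j$ and absolute value at least $2^{-n}$, so the deviation costs at least $2^{1-n}\epsilon^j$. Every bracket has absolute value at most $4$. The later ones therefore recover at most $8\epsilon^{j+1}/(1-\epsilon)<2^{1-n}\epsilon^j$. Thus the curve has at least $2^n$ pieces. ∎

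**Lemma 7.** *If $\Gamma$ has no link, then $b_\Gamma(m)=O(m)$.*

**Proof.** In the finite-valued case, all mixed second differences of each $\phi\in\Gamma$ vanish, so $\phi$ is a sum of unary functions. Then $f$ is a sum of $O(m)$ minima of $|D|$ lines.

Let $\Gamma$ be conservative. Add small constant unary costs so that distinct feasible solutions have distinct cost lines; no slope of $f$ is lost. We also allow each variable to be restricted to a list of labels. Fix $\lambda$ and two variables, and let $\mu(a,b)$ be the least cost, subject to the lists, when they take the labels $a$ and $b$.

**Claim.** If three of the four values in

$$\mu(a,b)+\mu(a',b')=\mu(a,b')+\mu(a',b) \tag{6}$$

are finite for some choice of lists, then (6) holds, in $\mathbb R\cup\{\infty\}$, for every choice of lists. In particular, the fourth value is finite for the original choice.

To see this, replace the lists by a unary penalty $K$. Up to a constant, $\mu$ becomes the value $\psi$ of a gadget, with three of the four values finite. Suppose the fourth, say $\psi(a',b)$, is infinite. Take two copies sharing their first variable. Give that variable a large reward at $a'$ and a much larger penalty outside $\{a,a'\}$. On $\{b,b'\}^2$ the resulting value is $\psi(a,s)+\psi(a,t)$, up to a constant, except at $(b',b')$, where it is smaller. This would be a link. So all four values are finite, and (6) holds for $\psi$. Letting $K\to\infty$ proves the claim.

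For a feasible instance with lists, let $D_v$ again be the set of feasible labels of $v$, and call $v$ *free* if $|D_v|\ge2$. We prove by induction on $\beta=\sum_v(|D_v|-1)$ that there are at most $\beta$ breakpoints. The case $\beta=0$ is trivial. Otherwise form a graph $G$ on the pairs $(v,a)$ with $v$ free and $a\in D_v$. Join two pairs when some feasible solution contains both.

The graph $G$ has no induced path on four vertices. Suppose $\alpha_1\alpha_2\alpha_3\alpha_4$ is one, with $\alpha_1,\alpha_2,\alpha_3$ belonging to the variables $v,i,j$. Take feasible solutions $x,y,z$ containing its three successive edges. Restrict every list to the labels used by $x,y,z$. By the claim for $i,j$, there is a feasible $t$ with $t_i=z_i$ and $t_j=x_j$.

Then $t$ contains $\alpha_1$. This is clear if $v=j$. If $v\ne j$ and $t_v\ne x_v$, then $t_v\in\{y_v,z_v\}$. Since $y_j=z_j$, the combinations $(x_v,x_j)$, $(t_v,x_j)$ and $(t_v,y_j)$ are all feasible. By the claim so is $(x_v,y_j)$, which joins $\alpha_1$ to $\alpha_3$, a contradiction. By symmetry $t$ also contains $\alpha_4$, although $\alpha_1$ and $\alpha_4$ are not adjacent. So there is no such path.

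By Seinsche's theorem [20], a graph with at least two vertices and no such path is disconnected or has a disconnected complement.

Suppose $G$ is disconnected. Then the feasible solutions divide between two instances whose lists are disjoint at every free variable. Their parameters satisfy $\beta_1+\beta_2\le\beta-1$. So $f$ has at most $(\beta_1+1)+(\beta_2+1)\le\beta+1$ pieces.

Suppose the complement is disconnected. Then the free variables divide into non-empty sets $V_1,V_2$ such that every pair in $D_i\times D_j$ is feasible for $i\in V_1$, $j\in V_2$. Under any further restriction of lists, (6) shows that an optimal label for $j$ stays optimal when $i$ is fixed to a feasible label. The same then holds when all of $V_1$ is fixed feasibly.

Fix a feasible $x$, and let $I_2$ be the instance with $V_1$ fixed as in $x$. Let $y$ be optimal for the whole instance. Fix the variables of $V_2$ to their labels in $y$, one at a time. At each step the next label is optimal given the previous ones, so it is also optimal given them in $I_2$. Hence the restriction of $y$ to $V_2$ is optimal for $I_2$. The same holds for the symmetrically defined instance $I_1$.

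At a breakpoint of $f$ there are two optimal solutions, and they differ on $V_1$ or on $V_2$. Since distinct solutions have distinct lines, that point is a breakpoint for $I_1$ or $I_2$. Their parameters are both less than $\beta$ and add up to at most $\beta$, which completes the induction. ∎

Combining Theorems 1 and 2 with Lemmas 6 and 7, we obtain the classification.

**Theorem 3.** *Let $\Gamma$ be a finite-valued or conservative language, replaced by its core. Exactly one of the following holds.*

*(i) $\Gamma$ has no link, and $b_\Gamma(m)=O(m)$.*

*(ii) $\Gamma$ is cyclic and has a link, and $b_\Gamma(m)=2^{\Theta(\sqrt m)}$.*

*(iii) $\Gamma$ is not cyclic, and $b_\Gamma(m)\ge2^{\Omega(m/\log m)}$.*

*The unparametrized problem is solvable in polynomial time in cases (i) and (ii), and is NP-hard in case (iii).*

**Proof.** The bounds have been proved above. Those in (i) and (iii) are incompatible, so a language with no link is cyclic. The last sentence is then the dichotomy theorem quoted in Section 1. ∎

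**Corollary 1.** *Fix a finite list of relations on $\{0,1\}$. Consider parametric linear cost 0–1 programs with constraints from this list, having $m$ variables and constraints in all. Their worst-case number of breakpoints is $O(m)$, $2^{\Theta(\sqrt m)}$ or $2^{\Omega(m/\log m)}$. The programs are solvable in polynomial time in the first two cases and are NP-hard in the third.*

**Proof.** The relations, together with the functions $z$ and $1-z$, form a conservative language. Work on a bounded interval containing all breakpoints. There any affine cost on a variable can be written, up to a constant, with non-negative affine weights on these two functions. ∎

**Corollary 2.** *For the parametric cut set problem with $m$ arcs and lines, the worst-case number of breakpoints is $2^{\Theta(\sqrt m)}$ when the costs are non-negative, and $2^{\Omega(m/\log m)}$ when they may be negative.*

**Proof.** Cut functions with non-negative costs are submodular, so $\min$ is admissible. A single line is a link. Negative costs add the function $[z=z']$, up to a constant. The minimizers of $[x=y]+[y=z]+[z=x]$ form the not-all-equal relation. Every operation preserving that relation is a projection or the negation of one, so the enlarged language is not cyclic. ∎

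The order of growth in Carstensen's cut set example is thus the largest possible without negative costs, but is far from the largest possible with them.

## Conclusions

We leave three questions open.

(1) Can the logarithm in Theorem 3(iii) be removed? Smaller squaring circuits improve the bound directly, and some are reported in recent preprints (see [23]). In the other direction, a bound $2^{o(m)}$ for any one language of this case would prove that squaring has no circuits of linear size.

(2) Theorem 1 covers all cyclic languages, but its converse needs a hypothesis such as that of Section 3: an NP-hard language consisting only of hard constraints has no breakpoints. Do the three cases of growth exhaust the possibilities for all languages?

(3) How fast must the constant in Theorem 1 grow with the number of labels? Network flows with large capacities, as in [4], lie outside our setting.
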